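# Efficient Differentially Private Publication of Region Entropy Has Error Θ(log M)

Claude

*Autonomous unpublished manuscript*

## Abstract

Location entropy measures how many people visit a place and how evenly they share its visits. It can be published privately for each of $d$ locations once every user is limited to $M$ locations and $C$ visits per location. Analysts, however, also need the entropy of regions that they choose after publication. This paper determines, as a function of $M$, how well a private synopsis can serve them. Adding up noisy visitor counts gives error $\frac12\ln(MC)+o(1)$. An exponential-time mechanism gives error $o(1)$ on every region with at least $d^3$ visitors.

Our main theorem shows that efficient mechanisms cannot close this gap, assuming that planted constraint satisfaction problems are hard. For every $K$ and every large enough constant $M$, any polynomial-time private mechanism has error $\Omega_K(\log M)$, even on regions with at least $d^K$ visitors. The number of distinct visitors therefore cannot be approximated within a factor $M^{\Omega_K(1)}$. The bound holds for every synopsis format and every cap $C$, and under both $(\epsilon,\delta)$-differential privacy and crowd-blending privacy.

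**Keywords:** Differential Privacy, Location Entropy, Hardness of Approximation

## 1. Introduction

Location-based services record which users visit which places. Location entropy (LE) condenses these records into a popularity score that distinguishes a place with many visitors from one with a few regulars. It has been used to predict friendships [6]. Spatial crowdsourcing uses the same score for the region around a worker [22].

To, Nguyen and Shahabi [23] showed how to publish LE under differential privacy (DP). Their Limit algorithm keeps at most $M$ locations per user, caps each visit count at $C$, and adds noise to the entropy of each location. Two variants reduce the noise through smooth sensitivity and crowd-blending privacy.

These algorithms require the publisher to decide in advance what counts as a location. The entropy of a district cannot be computed from the entropies of its venues, because the venues may share visitors. One would therefore like a single private synopsis from which the entropy of any sufficiently popular region can be computed.

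There is a crude solution: add up the noisy visitor counts of the region's locations and take the logarithm. Each user is counted at most $M$ times, so the error is $O(\log M)$ for fixed $C$. Privacy alone does not force this error, since an exponential-time mechanism reduces it to $o(1)$.

We show that, among polynomial-time mechanisms, **the crude solution has the optimal dependence on $M$**. Fix any polynomial threshold $d^K$ and disregard all regions with fewer visitors. Under the planted CSP hypothesis of Section 3, every efficient private mechanism still has error at least $c_K\ln M$ for all large $M$, where $c_K>0$ depends only on $K$. Neither privacy relaxation of [23] avoids this bound.

Earlier hardness theorems for private query release restrict the output to synthetic data [25], or use queries built from cryptographic circuits [10, 17, 18, 24]. Here the output is arbitrary, the queries ask who visited a region, and each record is a constant number of check-ins. In terms of visitor counts, the error is a factor polynomial in $M$, whereas a factor of $M$ is trivial.

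The proof has three parts.

1. We build a cipher in which a ciphertext is a small set of locations, and decryption asks whether that set meets a secret region. A new inequality for low-degree polynomials allows $d$ locations to hide $d^{1+\beta}$ bits, for a fixed $\beta>0$ and an arbitrarily small decoding error.
2. A union meets a region exactly when one of its parts does. The cipher therefore composes with itself, which raises $1+\beta$ to any constant.
3. We place independent ciphers in many zones and query a random half of the zones. Accuracy forces the synopsis to depend jointly on many of one user's zones, and a Fourier argument shows that privacy forbids this dependence.

Section 2 defines the problem and Section 3 gives the preliminaries. Section 4 presents the two mechanisms. Section 5 proves the lower bound from the cipher, which Section 6 constructs. Section 7 discusses related work and Section 8 concludes.

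## 2. Problem Definition

Let $L$ be a public set of $d$ locations. The record of user $u$ gives her number of visits $c_{l,u}$ to each $l\in L$. At most $M$ of these numbers are nonzero, and each is at most $C$. A dataset is a multiset of at most $2^d$ records. The lower bound will use only polynomially many.

A *region* is a set $R\subseteq L$. We treat it as a single location and apply the cap of [23] to it:
$$
c_{R,u}=\min\Big\{C,\sum_{l\in R}c_{l,u}\Big\},\qquad
p_{R,u}=\frac{c_{R,u}}{\sum_v c_{R,v}},\qquad
H(R)=-\sum_u p_{R,u}\ln p_{R,u}.
$$
Let $n_R$ be the number of distinct visitors of $R$, and write $n_l=n_{\{l\}}$. Since $p_{R,u}\le C/n_R$,
$$
\ln n_R-\ln C\le H(R)\le \ln n_R. \tag{1}
$$
In particular, $H(R)=\ln n_R$ when $C=1$.

A *mechanism* consists of a randomized algorithm $\mathcal A$ that maps a dataset to a synopsis, and an evaluator that maps a synopsis and a region to an estimate $\hat H(R)$.

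**Definition 1.** A mechanism is *$(\alpha,\tau)$-accurate* if, for all large $d$, every dataset and every region with $n_R\ge\tau$ satisfy
$$\Pr\big[\,|\hat H(R)-H(R)|\le\alpha\,\big]\ge 2/3 .$$
It is *efficient* if both of its algorithms have randomized circuits of size polynomial in $d$ and the number of users.

Accuracy is required for only one region at a time, which strengthens the lower bound. Throughout, $d\to\infty$ while $M$, $C$ and the privacy budget $\epsilon$ stay fixed. The degree of the polynomial running time may depend on these constants.

## 3. Preliminaries

### 3.1 Privacy Notions

An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$$
for every event $E$, whenever $D$ and $D'$ differ by adding or removing one user. The case $\delta=0$ is $\epsilon$-DP. It is achieved by Laplace noise whose scale is the $L_1$-sensitivity divided by $\epsilon$ [9].

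Write $\approx_\epsilon$ for two distributions that agree on every event within a factor $e^\epsilon$. Records $u,u'$ *blend* if $\mathcal A(D+u)\approx_\epsilon\mathcal A(D+u')$ for all $D$. Crowd-blending privacy [12] requires, for every $D$ and $u\in D$, that either $u$ blends with a prescribed number of members of $D$, counting herself, or $\mathcal A(D)\approx_\epsilon\mathcal A(D-u)$. We allow any crowd size of at least two.

Let $\mathcal N(D)=\{D\}\cup\{D+u':u'\in D\}$. Both notions imply that, for every $D$, $u$ and $[0,1]$-valued function $f$,
$$
\mathbb E f(\mathcal A(D+u))\le e^\epsilon\sum_{D'\in\mathcal N(D)}\mathbb E f(\mathcal A(D'))+\delta, \tag{2}
$$
with $\delta=0$ for crowd-blending. The lower bound uses no other property of privacy.

### 3.2 Planted Constraint Satisfaction

A distribution $Q$ on $\mathbb Z_q^\ell$ is *$r$-wise uniform* if any $r$ of its coordinates are jointly uniform. Let $x\in\mathbb Z_q^N$ be a uniformly random secret. A *$Q$-constraint* is a list
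$$\big((v_1,x_{v_1}+y_1),\dots,(v_\ell,x_{v_\ell}+y_\ell)\big),$$
where $v_1,\dots,v_\ell\in[N]$ are distinct random indices and $y\sim Q$. Different constraints share $x$ and are otherwise independent. A *uniform constraint* has uniform $y$, so it is independent of $x$.

**Hypothesis (planted CSP).** Fix $q,\ell,r$ and a $2r$-wise uniform distribution $Q$ on $\mathbb Z_q^\ell$ with full support. Every polynomial-size circuit family has advantage at most $1/2$, for all large $N$, in distinguishing $N^r$ $Q$-constraints from $N^r$ uniform constraints.

This is the noisy, constant-alphabet form of the planted problem of Feldman, Perkins and Vempala [11]. Full support supplies the noise that defeats Gaussian elimination. Known efficient methods need about $N^{r+1/2}$ constraints or more [1, 11]. The evidence for the hypothesis includes statistical-query lower bounds for the Boolean alphabet [11] and sum-of-squares lower bounds for the related refutation problem [16].

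The constant-size distributions below can be sampled by small circuits with error $2^{-d}$. We ignore this error.

## 4. Private Publication of Region Entropy

### 4.1 Baseline Algorithm

The baseline publishes $\hat n_l=n_l+\mathrm{Lap}(M/\epsilon)$ for each location and answers
$$\hat H(R)=\ln\max\Big\{1,\sum_{l\in R}\hat n_l\Big\}-\tfrac12\ln(MC).$$

**Theorem 1.** *The baseline is efficient, $\epsilon$-DP and $\big(\frac12\ln(MC)+o(1),\,d^2\big)$-accurate.*

*Proof.* The vector of counts has sensitivity $M$. The total absolute noise has expectation $O(d)$, so it is $o(d^2)$ with probability $1-o(1)$. Combine $n_R\le\sum_{l\in R}n_l\le Mn_R$ with (1). ∎

### 4.2 An Accurate but Slow Algorithm

The next mechanism adapts the small-database method of [4] to relative error. See [13] for general results of this kind under $(\epsilon,\delta)$-DP.

Put $\eta=d^{-1/4}$ and $\Gamma=6d/\eta^2$. A *candidate* is a list of at most $4\Gamma d$ records, each with a weight in $\{1,2,4,\dots,2^d\}$. For $j\in[C]$, let $n_{R,j}$ be the weighted number of records with $c_{R,u}=j$. The mechanism publishes a candidate $D'$ with probability proportional to $\exp(-\epsilon\,\mathrm{loss}(D')/4)$, where
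$$\mathrm{loss}(D')=\max_{R,j}\big(|n_{R,j}(D')-n_{R,j}(D)|-\eta\, n_R(D)\big).$$
The evaluator computes the entropy on $D'$, reading weights as multiplicities.

**Theorem 2.** *This mechanism is $\epsilon$-DP and $(o(1),d^3)$-accurate.*

*Proof.* The loss has sensitivity at most 2, so this is an instance of the exponential mechanism [20] and is $\epsilon$-DP.

We first find a candidate with loss at most zero. For each nonempty record $u$, let $m_u$ be the smallest $n_l$ among its locations. Let $W_u$ be the largest power of two not exceeding $\max\{1,m_u/\Gamma\}$. Keep each $u$ independently with probability $1/W_u$, and give it weight $W_u$.

Since $\sum_u1/m_u\le d$, the expected number of records kept is at most $2\Gamma d$. Every visitor of $R$ has $m_u\le n_R$, so she is either kept for certain or has weight at most $n_R/\Gamma$. By Bernstein's inequality, $n_{R,j}$ deviates by more than $\eta n_R$ with probability at most $2e^{-\eta^2\Gamma/3}=2e^{-2d}$. Markov's inequality and a union bound over the $C2^d$ pairs $(R,j)$ give the required candidate.

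There are $\exp(O(d^{2.5}\log d))$ candidates. Hence the published one has loss $O(d^{2.5}\log d)$ with probability $1-o(1)$. If $n_R\ge d^3$, every $n_{R,j}$ then has error $o(n_R)$. Finally,
$$H(R)=\ln V-\frac1V\sum_j n_{R,j}\,j\ln j,\qquad\text{where } V=\sum_j j\,n_{R,j}\ge n_R,$$
so the entropy has error $o(1)$. ∎

## 5. Hardness of Efficient Publication

**Theorem 3 (main theorem).** *Assume the planted CSP hypothesis. For every integer $K\ge2$ there are constants $c_K\ge K^{-O(1)}$ and $M_K$ such that the following holds for all $M\ge M_K$, $C\ge1$ and $\epsilon>0$. No efficient $(c_K\ln M,\,d^K)$-accurate mechanism is $(\epsilon,\delta)$-DP with $\delta=o(d^{-K})$. No such mechanism is crowd-blending private with budget $\epsilon$.*

Together, Theorems 1–3 show that for fixed $K\ge3$ and $C$, the best error at threshold $d^K$ is $o(1)$ with unlimited time and $\Theta(\log M)$ with polynomial time.

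### 5.1 Region Ciphers

Fix $\beta=10^{-8}$. We have not tried to optimize constants.

**Definition 2.** A *region cipher* on $d$ locations has two algorithms with polynomial-size circuits. The first draws a key, which includes a region $R\subseteq[d]$. The second uses the key and fresh randomness to encode a bit $b$ as a set $S\subseteq[d]$. The cipher has:

- *size* $M$ if $|S|\le M$ always;
- *error* $\pi$ if $\Pr\big[\mathbf 1\{S\cap R\ne\emptyset\}\ne b\big]\le\pi$ for both bits, over the key and the encoding;
- *exponent* $\gamma$ if, for every sequence of messages of length $O(d^\gamma)$, every polynomial-size circuit family has advantage $O(d^{-\beta})$ in distinguishing the encoding of the message from that of the all-ones message.

Messages are encoded bit by bit under one hidden random key.

**Theorem 4.** *Assume the planted CSP hypothesis. For every $\gamma\ge2$ there is $A\le\gamma^{O(1)}$ such that, for every constant $\pi\in(0,1/2]$, there is a region cipher with exponent $\gamma$, error $\pi$ and size at most $\pi^{-A}$.*

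Section 6 proves this theorem. We also need two distributions that look alike on few coordinates but are separated by OR. Such pairs are known [5, 19], and we include a short construction.

**Lemma 1.** *Let $\Lambda=k2^k$ and $T\ge4\Lambda$. There are distributions $\mu_0,\mu_1$ on $\{0,1\}^T$ with the same marginal on every $k$ coordinates, such that $\mu_0(b\ne0)\le\Lambda/T$ and $\mu_1(b\ne0)\ge1/2$.*

*Proof.* Lagrange interpolation gives numbers $\lambda_j$ such that
$$P(1/T)=\sum_{j=0}^k\lambda_jP(j/k)$$
for all polynomials $P$ of degree at most $k$. The product formula shows that $\lambda_0>0$ and $|\lambda_j|\le\frac kT\binom kj$ for $j\ge1$.

Move the negative terms to the left and divide by the total weight, which lies in $[1,5/4]$. This gives two distributions of a number $\theta\in[0,1]$ with the same first $k$ moments. The left one has $\theta=1/T$ with probability at least $4/5$. The right one has $\theta\ne0$ with probability at most $\Lambda/T$.

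Given $\theta$, draw $T$ independent Bernoulli$(\theta)$ bits. The left and right distributions yield $\mu_1$ and $\mu_0$, because $\frac45(1-1/e)>\frac12$. ∎

### 5.2 Proof of the Main Theorem

Suppose that such a mechanism exists. Take $A$ from Theorem 4 with $\gamma=12K$, and set
$$
k=\lceil16K/\beta\rceil,\qquad T=\lfloor M^{1/(2A+1)}\rfloor,\qquad c_K=\frac1{4(2A+1)},\qquad \tau=d^K,\qquad n=T\tau .
$$
Let $\Lambda=k2^k$, and choose $M_K$ so that $T>(9(\Lambda+6))^3$. The permitted error $c_K\ln M$ is then at most $\frac13\ln T$.

**Datasets and regions.** Let $d_0=\lfloor\sqrt d\rfloor$. Set aside one *anchor* location and $Z=\lfloor d_0^{\beta/2}\rfloor$ disjoint *zones* of $d_0$ locations each. In every zone $z$, draw an independent key for the cipher with exponent $12K$ and error $T^{-2}$. Let $R_z$ be its region. For $J\subseteq[Z]$, define
$$R_J=\{\text{anchor}\}\cup\bigcup_{z\in J}R_z .$$

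A user with *pattern* $b\in\{0,1\}^T$ draws a uniformly random *address* $a=(a_1,\dots,a_T)$ of distinct zones. She encodes $b_j$ in zone $a_j$ and visits every resulting location $C$ times. She thus visits at most $T^{2A+1}\le M$ locations. A *type-$i$* user draws her pattern from the distribution $\mu_i$ of Lemma 1.

Every dataset also contains $\tau$ users who visit only the anchor, $C$ times each. Therefore $n_{R_J}\ge\tau$ and $H(R_J)=\ln n_{R_J}$ always hold.

For a synopsis $\sigma$, let $g_\sigma(J)$ be the probability that its estimate of $H(R_J)$ exceeds the midpoint of $\ln((\Lambda+6)\tau)$ and $\ln(T\tau/9)$.

**The experiment.** Fix the keys. For $b\in\{0,1\}^T$ and $I\subseteq[T]$, let $F(b,I)$ be the expectation of $g_{\mathcal A(D+u)}(J)$ when:

1. $i$ is uniform in $\{0,\dots,n-1\}$, and $D$ contains the anchor users, $i$ users of type 1 and $n-1-i$ users of type 0;
2. $u$ is one further user, with pattern $b$ and random address $a$;
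3. $J$ is uniform subject to $\{j:a_j\in J\}=I$.

If $I$ is uniform, then $J$ is uniform and independent of the dataset.

**Step 1: accuracy.** Average the sum of the two decoding error probabilities over the zones. By Markov's inequality, this average is at most $4T^{-2}$ with probability at least $1/2$ over the keys. For such keys, a user has a wrongly decoded bit with probability at most $4/T$.

A type-0 user then visits $R_J$ with probability at most $(\Lambda+4)/T$. A uniform $J$ has $|J|\ge Z/3$ with probability $1-o(1)$. In that case a type-1 user visits $R_J$ with probability at least $\frac16-\frac4T\ge\frac18$.

By Chebyshev's inequality, each of the following holds with probability $1-o(1)$:

- if all $n$ users have type 0, then $n_{R_J}\le(\Lambda+6)\tau$;
- if all $n$ users have type 1, then $n_{R_J}\ge T\tau/9$.

The logarithms of these bounds differ by more than $\frac23\ln T$. Accuracy implies that the expectations of $g$ in the two cases differ by at least $\frac13-o(1)$. The average over $i$ telescopes, so
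$$
\mathbb E_{b\sim\mu_1,\,I}F(b,I)-\mathbb E_{b\sim\mu_0,\,I}F(b,I)\ge\frac1{4n}. \tag{3}
$$

**Step 2: privacy.** Define the Fourier coefficients
$$
\hat g_\sigma(W)=\mathbb E_J\big[g_\sigma(J)(-1)^{|W\cap J|}\big],\qquad
\hat F(b,B)=\mathbb E_I\big[F(b,I)(-1)^{|B\cap I|}\big].
$$
With $a_B=\{a_j:j\in B\}$, we have $\hat F(b,B)=\mathbb E\,\hat g_{\mathcal A(D+u)}(a_B)$.

For fixed $D$, $a$ and $u$, apply (2) to $f(\sigma)=|\hat g_\sigma(a_B)|$. The set $\mathcal N(D)$ has at most $2n$ members and is independent of $a$. The set $a_B$ is a uniformly random set of $|B|$ zones. So Parseval's identity and Cauchy–Schwarz give, for every $\sigma$,
$$\mathbb E_a|\hat g_\sigma(a_B)|\le\binom Z{|B|}^{-1/2}.$$
Since $Z^{(k+1)/2}=\Omega(d^{2K+\beta/8})$, all keys and all $B$ with $|B|>k$ satisfy
$$
|\hat F(b,B)|\le 2e^\epsilon n\binom Z{|B|}^{-1/2}+\delta=o(1/n). \tag{4}
$$

**Step 3: secrecy.** We claim that, with probability $1-o(1)$ over the keys,
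$$
|F(b,I)-F(b',I)|\le n^{-2}\quad\text{whenever $b,b'$ differ only at one position } j\notin I. \tag{5}
$$
There are constantly many choices of $b,b',I,j$, so fix one. Let $\Delta_z$ be the difference between the two experiments conditioned on $a_j=z$. The difference in (5) is the average of the $\Delta_z$.

Consider the following attack on the cipher of zone $z$. It draws the keys of all other zones and simulates each conditioned experiment $n^5$ times, running the evaluator once per trial. It accepts if the two frequencies of exceeding the midpoint differ by more than $n^{-2}/2$ in absolute value.

Because $z\notin J$, the attack never needs $R_z$. It needs at most $2n^6=O(d_0^{12K})$ encodings from zone $z$, and their plaintext bits can be drawn in advance. It has polynomial size because the mechanism is efficient.

With the true encodings, Hoeffding's inequality shows that the attack accepts with probability at least $\Pr[|\Delta_z|>n^{-2}]-e^{-\Omega(n)}$. If every bit sent to zone $z$ is replaced by 1, the two experiments are identically distributed given the keys. The attack then accepts with probability $e^{-\Omega(n)}$.

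Fixing the attack's coins by averaging also fixes its message, so Definition 2 gives
$$\Pr[|\Delta_z|>n^{-2}]=O(d_0^{-\beta}).$$
The bound is uniform in $z$, since the circuit family may use the worst zone for each $d$. A union bound over the $Z\le d_0^{\beta/2}$ zones proves (5).

**Step 4: contradiction.** For large $d$, fix keys that satisfy both (3) and (5). Let $G(b,I)=F(b^I,I)$, where $b^I$ is $b$ with its bits outside $I$ set to zero. By (5), $|G-F|\le Tn^{-2}$, so $\hat G(b,B)=o(1/n)$ whenever $|B|>k$.

Expand $G(b,\cdot)$ as a multilinear polynomial in the indicator vector of $I$:
$$
G(b,I)=\sum_{B\subseteq I}m_B(b),
$$
where
$$
m_B(b)=\sum_{I\subseteq B}(-1)^{|B\setminus I|}G(b,I)=(-2)^{|B|}\sum_{B'\supseteq B}\hat G(b,B').
$$
By the first formula, $m_B(b)$ depends only on the bits of $b$ in $B$. If $|B|\le k$, it therefore has the same mean under $\mu_0$ and $\mu_1$. If $|B|>k$, the second formula gives $m_B(b)=o(1/n)$. Since $T$ is constant, the left side of (3) is $o(1/n)$, a contradiction. ∎

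## 6. Construction of Region Ciphers

We will let a location be a claim about $w$ coordinates of the CSP secret. There are about $N^w$ such claims, while a $2r$-wise uniform distribution allows $N^r$ constraints to be revealed. So we need $r/w$ to stay above 1 by a fixed margin as the decoding error tends to zero.

### 6.1 An Event That Low-Degree Functions Cannot Isolate

Set $q=10^4$, $p=1/q$ and $\kappa=p/1000=10\beta$. A *block* consists of $2w$ symbols from $\mathbb Z_q$, arranged in $w$ pairs. A symbol is *on* if it equals zero. Unless stated otherwise, blocks are uniformly distributed.

Let $E$ be the event that every pair contains an on symbol. Let $Y$ count the pairs with both symbols on, and put
$$E_0=E\cap\{Y\le\tfrac34pw\},\qquad r=\lfloor(1+\kappa)w\rfloor .$$
Given $E$, the count $Y$ is about $pw/2$. Given that $w$ *specified* symbols, one per pair, are on, it is about $pw$. Thus $E_0$ contains almost all of $E$, yet it is unlikely given any fixed witness for $E$. The next lemma extends this observation to signed combinations.

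A function has *degree* at most $r$ if it is a sum of functions that each depend on at most $r$ symbols.

**Lemma 2.** *For all large $w$, every function $P$ of degree at most $r$ satisfies*
$$|\mathbb E[P\mathbf 1_{E_0}]|\le e^{-\kappa w}\,\mathbb E|P|.$$

*Proof.* Condition on the on/off indicators. This preserves the left side and increases neither the degree nor $\mathbb E|P|$. We may therefore assume that $P$ is a multilinear polynomial in the indicators, with $\mathbb E|P|\le1$.

For complex $s,t$, define a function $\phi_{s,t}$ of one pair as follows.

| Symbols on | 0 | 1 | 2 |
|---|---|---|---|
| $\phi_{s,t}$ | $\dfrac{s-2p+p^2t}{(1-p)^2}$ | $\dfrac{1-pt}{1-p}$ | $t$ |

If $z,z'$ are the two indicators of the pair, then
$$\mathbb E\phi_{s,t}=s,\qquad \mathbb E[z\phi_{s,t}]=\mathbb E[z'\phi_{s,t}]=p,\qquad \mathbb E[zz'\phi_{s,t}]=p^2t .$$
Let $\Phi(s,t)=\mathbb E\big[P\prod_{i=1}^w\phi_{s,t}(\text{pair }i)\big]$. A monomial that misses $a$ pairs and fully contains $a'$ pairs has degree $w-a+a'$. It contributes a multiple of $s^at^{a'}$. Hence
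$$\Phi(s,t)=\sum_a s^a\Phi_a(t),\qquad \deg\Phi_a\le a+\kappa w .$$

For $|s|=1/2$ and $t\in[0.99,1]$, the table gives $|\phi_{s,t}|\le1+p/50$, so $|\Phi(s,t)|\le e^{pw/50}$. By Cauchy's estimate, $|\Phi_a(t)|\le2^ae^{pw/50}$ on this interval.

By the Bernstein–Walsh inequality, a complex polynomial of degree $j$ that is bounded by 1 on $[-1,1]$ is bounded by $(2|x|+1)^j$ at every complex $x$. Substituting $x=200(t-0.995)$ gives
$$|\Phi_a(t)|\le2^a\,800^{a+\kappa w}e^{pw/50}\qquad\text{for } |t|\le1 .$$
Since $3p\cdot1600<1/2$, summing over $a$ yields
$$
|\Phi(s,t)|\le2\cdot800^{\kappa w}e^{pw/50}\qquad\text{for } |s|\le3p,\ |t|\le1. \tag{6}
$$

Now take a complex $\omega$ with $|\omega|=3/4$, and put
$$\lambda=1-p+p\omega,\qquad t=\frac\omega\lambda,\qquad s=\frac{2p(1-p)+p^2\omega}{\lambda}.$$
Then $1-2p\le|\lambda|\le1-p/4$, so $|t|\le1$ and $|s|\le3p$. The function $\lambda\phi_{s,t}$ takes the values $0,1,\omega$ when zero, one or two symbols are on. By (6),
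$$
|\mathbb E[P\mathbf 1_E\,\omega^Y]|=|\lambda^w\Phi(s,t)|\le2\cdot800^{\kappa w}e^{-0.23pw}.
$$

The quantity $\mathbb E[P\mathbf 1_{E_0}]$ is the sum of the coefficients of $\omega^j$, for $j\le\frac34pw$, in the polynomial $\mathbb E[P\mathbf 1_E\,\omega^Y]$. Cauchy's estimate bounds its absolute value by
$$8\,(4/3)^{3pw/4}\,800^{\kappa w}e^{-0.23pw}\le8e^{-7\kappa w},$$
because $\frac34\ln\frac43<0.216$ and $\ln800<6.7$. This is at most $e^{-\kappa w}$ for large $w$. ∎

**Lemma 3.** *Let $m=\lceil w/\Pr[E]\rceil$. For all large $w$, there is a $2r$-wise uniform distribution $Q$ on $m$ blocks, with full support, such that:*

- *under $Q$, some block lies in $E$ with probability at most $e^{-\kappa w/2}$;*
- *under the uniform distribution, some block lies in $E$ with probability at least $1-e^{-w}$.*

*Proof.* The second claim follows from $(1-\Pr[E])^m\le e^{-w}$.

Put $\xi=e^{-\kappa w}$. By Lemma 2, the functional $P\mapsto\mathbb E[P\mathbf 1_{E_0}]$ has norm at most $\xi$ on the subspace of $L_1$ of degree at most $r$. The Hahn–Banach theorem gives a real function $\psi$, with $|\psi|\le\xi$, such that $\mathbf 1_{E_0}-\psi$ is orthogonal to this subspace. Define
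$$h=\frac{\mathbf 1_{E_0}-\psi+2\xi}{1+4\xi},\qquad \rho=\mathbb Eh=\frac{2\xi}{1+4\xi}.$$
Then $0<h<1$ everywhere and $1-h\le3\xi$ on $E_0$. Also, $h-\rho$ is orthogonal to every function of at most $r$ symbols.

With probability $\rho$, let $Q$ draw all blocks independently with density $h/\rho$. Otherwise, let it draw them independently with density $(1-h)/(1-\rho)$. This distribution has full support. Its density is
$$\mathbb E_\chi\prod_{i=1}^m\Big(1+\chi\,\big(h(\text{block }i)-\rho\big)\Big),$$
where $\chi=1/\rho$ with probability $\rho$, and $\chi=-1/(1-\rho)$ otherwise.

Expand the product. The terms that involve exactly one block vanish because $\mathbb E\chi=0$. Consider a term that involves at least two blocks, and a test function of at most $2r$ symbols. The test depends on at most $r$ symbols of one of these blocks. Integrating over that block shows that the term is orthogonal to the test. Hence $Q$ is $2r$-wise uniform.

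Given $E$, the count $Y$ is binomial with parameters $w$ and $p/(2-p)$. A Chernoff bound gives $\Pr[E\setminus E_0]\le e^{-pw/30}\Pr[E]\le\xi\Pr[E]$. Under $Q$, the probability that some block lies in $E$ is therefore at most
$$\rho+m\,\mathbb E[(1-h)\mathbf 1_E]\le2\xi+4(w+1)\xi\le e^{-\kappa w/2}$$
for large $w$. ∎

### 6.2 The Basic Cipher

**Lemma 4.** *Assume the planted CSP hypothesis. There is an absolute constant $A_1\ge1$ such that, for every constant $\pi\in(0,1/2]$, there is a region cipher with exponent $1+\beta$, error $\pi$ and size at most $\pi^{-A_1}$.*

*Proof.* Choose $w=O(\ln(1/\pi))$ large enough that Lemma 3 applies, $e^{-\kappa w/2}\le\pi$, and $r/w\ge1+5\beta$. Put $N=\lfloor d^{1/w}/q\rfloor$. Label $(qN)^w\le d$ of the locations by the tuples in $([N]\times\mathbb Z_q)^w$.

The key is a uniform $x\in\mathbb Z_q^N$. Its region $R$ consists of the tuples in which every entry has the form $(v,x_v)$.

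To encode 0, draw a $Q$-constraint, with $Q$ from Lemma 3. To encode 1, draw a uniform constraint. In both cases, output all tuples obtained by choosing a block of the constraint and one entry from each of its $w$ pairs.

This set meets $R$ exactly when some block of the constraint's vector $y$ lies in $E$. By Lemma 3, the error is at most $\pi$. Since $\Pr[E]\ge p^w$, the size is at most $m2^w\le(w+1)(2q)^w$, which is at most $\pi^{-A_1}$ for an absolute $A_1$.

It remains to bound the advantage. Suppose that a circuit family has advantage above $d^{-\beta}$, for infinitely many $d$, on messages of length $O(d^{1+\beta})$. Encodings of 1 can be produced without the key. So we can distinguish $O(d^{1+\beta})$ $Q$-constraints from uniform constraints with the same advantage.

Split an instance with $N^r=\Omega(d^{1+5\beta})$ constraints into $\Omega(d^{4\beta})$ batches of this length. For each batch, draw a fresh uniform $x'$ and add $x'_v$ to the value of every entry with index $v$. The batches become independent instances, either all planted or all uniform. Run the distinguisher on each batch and threshold the average answer. By Hoeffding's inequality, this has advantage $1-o(1)$, contrary to the hypothesis. ∎

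### 6.3 Raising the Exponent

*Proof of Theorem 4.* Suppose that, for every $\pi\le1/2$, there is a cipher with exponent $\gamma_j=(1+\beta)^j$, error $\pi$ and size at most $\pi^{-A_j}$. Lemma 4 is the case $j=1$. Take two independent ciphers:

- an *outer* cipher on $d'=\lceil d^{1+\beta}\rceil$ locations, with exponent $\gamma_j$, error $\pi/2$, size $M'\le\pi^{-2A_j}$ and region $R'$;
- an *inner* cipher from Lemma 4 on $d$ locations, with error $\pi/(2M')$ and region $R$.

For every outer location $l$, draw once an inner encoding $S_l$ of the bit $\mathbf 1\{l\in R'\}$. The new key consists of both keys and the table $(S_l)$. Its region is $R$. To encode a bit, draw an outer encoding $S'$ and output $\bigcup_{l\in S'}S_l$.

With probability at least $1-\pi$, the set $S'$ and all the sets $S_l$ with $l\in S'$ decode correctly. The union then decodes correctly too. The size is at most
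$$M'(2M'/\pi)^{A_1}\le\pi^{-6A_1A_j}.$$

For security, take a message of length $O(d^{\gamma_{j+1}})=O(d'^{\,\gamma_j})$ and make three changes.

1. Replace the table by inner encodings of 1. Inner security applies after we fix the outer key by averaging.
2. Replace the message by all ones. The table is now independent of the outer key, so outer security applies.
3. Restore the true table, again by inner security.

Each change alters the acceptance probability of a polynomial-size circuit by $O(d^{-\beta})$. The new cipher thus has exponent $\gamma_{j+1}$, with $A_{j+1}=6A_1A_j$. After $O(\log\gamma)$ steps the exponent exceeds $\gamma$, and $A\le\gamma^{O(1)}$. ∎

## 7. Related Work

**Location entropy** under differential privacy was first studied in [23]. The limits $M$ and $C$, and the suppression of sparsely visited places, come from that paper. It treats a fixed list of locations, for which running time is no obstacle.

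**Private query release** includes our problem for $C=1$, since $n_R$ counts the records that satisfy a monotone disjunction. General mechanisms achieve small additive [4] or relative [13] error, but are not efficient for all $2^d$ regions. Faster mechanisms use polynomial approximation [21]. Applied to our records, that method has an exponent that grows like $\sqrt M$. Theorem 3 shows that the exponent must grow with $M$ to reach any error $o(\log M)$.

**Hardness of private release** was connected to traitor tracing by Dwork et al. [10] and developed in [17, 18, 24]. Replacing users one at a time and encrypting under many independent keys are ideas from this line of work. The closest result is that of Kowalczyk, Malkin, Ullman and Zhandry [18]. From indistinguishability obfuscation and one-way functions, they construct a hard query family over a data universe of polynomial size. Our universe also has polynomial size, but the query family is a natural one and the bound is multiplicative. The lower bounds of [14, 15, 25] concern natural queries, but restrict the mechanism to coresets, statistical queries and synthetic data, respectively.

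**Planted problems** have been used for encryption [2] and for hardness of learning [7, 8]. Treating a tuple of claims about the secret as one feature is standard in the learning reductions. Section 6.3 follows the familiar method of composing pseudorandom generators to increase their stretch. The ingredient that makes composition possible here is Lemma 3. It gives a width-$w$ DNF formula that separates the uniform distribution almost perfectly from a $(2+\Omega(1))w$-wise uniform one. Bazzi [3] showed that much greater independence does fool DNF formulas.

## 8. Conclusions

Under the planted CSP hypothesis, the optimal error of efficient private publication of region entropy is $\Theta(\log M)$, for every fixed cap and every threshold $d^K$ with $K\ge2$. Summed visitor counts attain this order. With unlimited time, the error vanishes at threshold $d^3$.

The lower bound has three limits. It is conditional, and its constant $c_K$ is far below the baseline's $1/2$. It concerns arbitrary sets of locations, which are all cut out by convex polygons when the locations lie on a circle, but it does not cover small families such as rectangles. Finally, it uses the cap on a user's visits to the whole region. Whether the same bound holds for uncapped Shannon entropy remains open.
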